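# Near-Optimal Tensor Method with Few Tensor Evaluations for Convex Optimization and its Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many evaluations of high-order derivatives a tensor method needs when gradients are counted separately. For convex functions with Lipschitz $p$-th derivative, $p\ge2$, we present a deterministic method that makes $K$ calls to the $p$-th order oracle and $N\ge K$ gradient calls. Its rate is $O(K^{-(p-1)/2}N^{-(p+1)})$ up to a factor $(N/K)^\eta$, where $\eta>0$ is arbitrary and $K$ exceeds a constant depending only on $p$ and $\eta$. In particular, a constant number of tensors, independent of the dimension, gives the rate $O(N^{-(p+1)+\eta})$. Further, we prove a lower bound that matches both exponents. This trade-off was known for $p=2$. For $p\ge4$ the geometry revealed by a tensor is not Euclidean, and our main tool is a gradient method that keeps full acceleration in the geometry of a convex polynomial.

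## 1 Introduction

Tensor methods minimize a convex function with Lipschitz $p$-th derivative by means of regularized Taylor models. Yu. Nesterov [17] showed that these models can be made convex and obtained the accelerated rate $O(N^{-(p+1)})$. Methods built on the Monteiro–Svaiter envelope [15] reach $O(N^{-(3p+1)/2})$, first with a logarithmic factor [11] and later without it [3, 14]. This rate is optimal [2]. All these methods compute a new tensor at every iteration.

For $p=3$ the highest derivative can be avoided. The superfast method of Nesterov [18] and the hyperfast method of Kamzolov and Gasnikov [13] replace it by gradients. They converge as $N^{-4}$ and $N^{-5}$ up to logarithms, and the bounds in [13] count Hessians and gradients separately. For $p\ge4$, Dorn [8] proved that gradients and Hessians alone lose a polynomial factor. This leaves a quantitative question: *if high-order derivatives cannot be dropped, how many of their evaluations can be replaced by gradients?*

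The answer is known for $p=2$. Doikov, Chayti and Jaggi [5] analyzed the reuse of one Hessian for many steps. Suppose that a Hessian costs $M$ gradients. Chen et al. [4] obtained the total cost $\tilde O(M+M^{13/21}\varepsilon^{-2/7})$. In the closest earlier work, Zhang et al. [22] obtained $\tilde O(M+M^{1/7}\varepsilon^{-2/7})$ with a nearly matching lower bound. Non-convex problems are treated in [1, 6]. We know of no tight trade-off for convex problems of higher order.

In this paper we find the exponents for every $p$. With $K$ tensors and $N$ gradients, the best worst-case error of deterministic methods is
$$
\frac{L_pR^{p+1}}{K^{(p-1)/2}\,N^{p+1}}
$$
up to constants and a factor $(N/K)^\eta$, whenever $C(p,\eta)\le K\le N$. Here $L_p$ is the Lipschitz constant and $R$ is the initial distance to a solution. No bound on the dimension or on lower derivatives is assumed. For $K=N$ this is the optimal tensor rate. For constant $K$ it is almost the rate of the accelerated tensor method [17], which computes $N$ tensors. For $p=3$ it reads $K^{-1}N^{-4}$, so the superfast and hyperfast rates are the two ends of one curve.

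There is a new obstacle for $p\ge4$. When $p\le3$, the even part of the Taylor polynomial is a quadratic form and can serve as a preconditioner. When $p\ge4$, it may be $\sum_i h_i^4$, and in the $\ell_4$ geometry a Lipschitz gradient alone gives only $N^{-3/2}$ instead of $N^{-2}$ [12]. We therefore do not bound the curvature step by step. We bound its sum over the whole run by the curvature at the starting point along a randomly signed sum of all the steps.

Section 2 states the problem and proves inequalities for second differences. Section 3 builds the gradient method. Section 4 presents the Lazy Tensor Method and its rate. Section 5 gives the lower bound, and Section 6 concludes.

## 2 Second Differences of Convex Functions

Let $\|\cdot\|$ be the Euclidean norm on $\mathbb R^n$ and let $p\ge2$. Denote by $\mathcal F_p(L)$ the class of convex functions on $\mathbb R^n$ with
$$\|D^pf(x)-D^pf(y)\|\le L\|x-y\|.$$
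We minimize $f\in\mathcal F_p(L_p)$, given a starting point within distance $R$ of a minimizer. A *gradient call* returns $f(x)$ and $\nabla f(x)$. A *tensor call* returns all derivatives of orders $0,\dots,p$. We count only these calls, and auxiliary problems with known data are solved exactly.

For $\phi\in\mathcal F_p(1)$ define
$$
S_\phi(x,h)=\frac{\phi(x+h)+\phi(x-h)}2-\phi(x),\qquad \Gamma_\phi(x,h)=S_\phi(x,h)+\|h\|^{p+1},
$$
$$
V_\phi(x,h)=\sum_{1\le j\le p/2}\frac{D^{2j}\phi(x)[h]^{2j}}{(2j)!}.
$$
As functions of $h$, both $S_\phi$ and $\Gamma_\phi$ are convex, even and zero at the origin. Hence they do not increase when $h$ is replaced by $sh$ with $|s|\le1$. Taylor's formula gives $|S_\phi-V_\phi|\le\|h\|^{p+1}$, so
$$
|V_\phi(x,h)|\le\Gamma_\phi(x,h)\le V_\phi(x,h)+2\|h\|^{p+1}.\tag{1}
$$

We use the classical inequalities of Chebyshev and Markov. If a polynomial $\pi$ of degree at most $q$ satisfies $|\pi|\le1$ on $[-1,1]$, then
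$$
|\pi(t)|\le(2|t|)^q\ \text{ for }|t|\ge1,\qquad |\pi'(t)|\le q^2\ \text{ for }|t|\le1.\tag{2}
$$

The first lemma compares second differences at one point. Part (b) adapts the argument of Nisan and Szegedy [20] for Boolean functions.

**Lemma 1.** *Let $\phi\in\mathcal F_p(1)$, fix $x$, and write $\Gamma(h)=\Gamma_\phi(x,h)$.*

*(a) We have $\Gamma(th)\le(2t)^{p+1}\Gamma(h)$ for $t\ge1$, and $D^2\phi(x)[h]^2\le p^4\,\Gamma(h)$.*

*(b) If $M_1,\dots,M_k$ are independent symmetric random vectors with finitely many values and $M=\sum_iM_i$, then*
$$\sum_i\mathbb E\,\Gamma(M_i)\le(2p^2+2)\,\mathbb E\,\Gamma(M).$$

*Proof.* Write $V(h)=V_\phi(x,h)$.

(a) By (1), the polynomial $s\mapsto V(sh)$ is bounded by $\Gamma(h)$ on $[-1,1]$. By (1) and (2),
$$\Gamma(th)\le\big((2t)^p+2t^{p+1}\big)\Gamma(h)\le(2t)^{p+1}\Gamma(h).$$
The second derivative of this polynomial at zero is $D^2\phi(x)[h]^2$. Applying Markov's inequality twice gives the second bound.

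(b) Let $\xi_i\in\{0,1\}$ be independent of each other and of all $M_j$, with mean $s$. Put $\pi(s)=\mathbb E\,V(\sum_i\xi_iM_i)$. A monomial in $\xi$ with $j$ distinct variables has mean $s^j$, so $\pi$ is a polynomial of degree at most $p$. By (1) and Jensen's inequality,
$$|\pi(s)|\le\mathbb E\,\Gamma\Big(\sum_i\xi_iM_i\Big)\le\mathbb E\,\Gamma(M),\qquad s\in[0,1].$$
Since $V(0)=0$, we have $\pi'(0)=\sum_i\mathbb E\,V(M_i)$. Markov's inequality on $[0,1]$ bounds this by $2p^2\,\mathbb E\,\Gamma(M)$.

Next, condition on the $M_i$ up to their signs. Jensen's inequality gives
$$\mathbb E\|M\|^{p+1}\ge\mathbb E\Big(\sum_i\|M_i\|^2\Big)^{(p+1)/2}\ge\sum_i\mathbb E\|M_i\|^{p+1}.$$
It remains to use the right-hand inequality in (1). ∎

To move such bounds from a point $b$ to other points, we contract the function towards $b$, as in contracting methods [7], and average over several ratios. For an integer $J\ge1$ put
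$$
(\mathcal A_b\phi)(x)=\sum_{i=1}^Jw_i\,\phi\big(b+t_i(x-b)\big),\qquad t_i=1-2^{-i},
$$
where the weights $w_i$ are proportional to $2^{-(p+1)i}$ and sum to one. If $\phi\in\mathcal F_p(1)$, then $\mathcal A_b\phi\in\mathcal F_p(1)$ and $(\mathcal A_b\phi)(b)=\phi(b)$. One evaluation of $\mathcal A_b\phi$ and its gradient takes $J$ such evaluations of $\phi$.

**Lemma 2.** *Let $\phi\in\mathcal F_p(1)$, $\psi=\mathcal A_b\phi$, $x_i=b+t_i(x-b)$ and $d\ge0$. Suppose that $\psi(x)\le\phi(b)$ and $\phi(x_i)\ge\phi(b)-d$ for all $i$. Then, with $A=2^{3p+3}$,*
$$
\Gamma_\psi(x,h)\le A\big(\Gamma_\phi(b,h)+d\big)+2^{1-J}\,\Gamma_\phi(x_J,h)\quad\text{for all }h.
$$

*Proof.* Put $e_i=\phi(x_i)-\phi(b)+d\ge0$. Then $\sum_iw_ie_i\le d$. For $i<J$ we have $x_i=s_ib+(1-s_i)x_{i+1}$ with $s_i=2^{-i-1}/t_{i+1}\in[2^{-i-1},1]$. By convexity,
$$\phi(x_i\pm h)\le s_i\phi(b\pm h/s_i)+(1-s_i)\phi(x_{i+1}).$$
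Average over the sign, subtract $\phi(x_i)\ge\phi(b)-d$, and apply Lemma 1(a):
$$
S_\phi(x_i,h)\le s_iS_\phi(b,h/s_i)+d+e_{i+1}\le2^{p+1+p(i+1)}\,\Gamma_\phi(b,h)+d+e_{i+1}.
$$
Since $w_i\le2^{-(p+1)(i-1)}$ and $w_i=2^{p+1}w_{i+1}$,
$$
\sum_{i<J}w_iS_\phi(x_i,h)\le2^{3p+2}\,\Gamma_\phi(b,h)+(1+2^{p+1})d.
$$
Finally, $S_\psi(x,h)=\sum_iw_iS_\phi(x_i,t_ih)\le\sum_iw_iS_\phi(x_i,h)$, while $w_J\le2^{1-J}$ and $\|h\|^{p+1}\le\Gamma_\phi(b,h)$. ∎

## 3 Gradient Method with a Polynomial Majorant

Let $q=2\lfloor p/2\rfloor+2$. We call a polynomial $P$ *admissible* if it is even and strongly convex, has degree at most $q$, and $P(0)=0$. Put $Q=\{h:P(h)\le1\}$. This set is convex, compact and symmetric. By (2), $P(2h)\le4^qP(h)$.

First we construct a prox-function. For a polynomial $\Phi$ write $\bar\Phi(z)=\int_0^1\Phi(tz)\,dt$.

**Lemma 3.** *There is $c_0=c_0(q)>0$ such that every even convex polynomial $\Phi$ of degree at most $q$ satisfies*
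$$
\bar\Phi(z+\delta)-\bar\Phi(z)-\langle\nabla\bar\Phi(z),\delta\rangle\ge c_0\big(\Phi(\delta)-\Phi(0)\big)\quad\text{for all }z,\delta.
$$

*Proof.* The function $\pi(\alpha,\beta)=D^2\Phi(\alpha z+\beta\delta)[\delta]^2$ is a nonnegative polynomial in two variables of degree at most $q-2$. The left-hand side equals
$$\int_0^1\!\!\int_0^1(1-s)\,t^2\,|\pi(t,ts)|\,dt\,ds,$$
which is a norm on the finite-dimensional space of bivariate polynomials of degree at most $q-2$. Since $\nabla\Phi(0)=0$, we have $\Phi(\delta)-\Phi(0)=\int_0^1(1-s)\pi(0,s)\,ds$. This is a linear functional on the same space, so it is bounded by a multiple of the norm. ∎

The next rule chooses the step directions. It is dual averaging with a regularizer that grows along past directions, in the spirit of AdaGrad [9]. The idea of measuring a sequence by its randomly signed sum appears in the ZigZag method [10].

> **Algorithm 1. Direction Rule**
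>
> **Input:** an admissible $P$. Set $\Phi_0=P$ and $u_0=0$. In round $i=0,1,\dots$:
>
> 1. Announce $z_i=\arg\max_{z\in Q}\{\langle u_i,z\rangle-\bar\Phi_i(z)\}$.
> 2. Receive $a_i\ne0$ and output $\delta_i=\arg\min\{\Phi_i(\delta):\langle a_i,\delta\rangle=1\}$. Define $\lambda_i$ by $\nabla\Phi_i(\delta_i)=\lambda_ia_i$.
> 3. Set $u_{i+1}=u_i+c_0\lambda_ia_i$ and $\Phi_{i+1}(z)=\frac12[\Phi_i(z+\delta_i)+\Phi_i(z-\delta_i)]$.

Below, $\epsilon_0,\epsilon_1,\dots$ are independent uniform signs. They appear only in the analysis. Put $\kappa=1+4^q/c_0$.

**Lemma 4.** *Suppose that some $v\in Q$ satisfies $\langle a_i,v-z_i\rangle\ge\kappa$ for all $i<I$. Then $\mathbb E\,P(\sum_{i<I}\epsilon_i\delta_i)\le1$. In particular, $\delta_i\in Q$ for all $i<I$.*

*Proof.* We have $\Phi_i(z)=\mathbb E\,P(z+\sum_{j<i}\epsilon_j\delta_j)$. Thus $\Phi_i$ is even and strongly convex, and $\Phi_{i+1}\ge\Phi_i$. Put $\omega_i=\Phi_i(0)$. By convexity,
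$$
0\le\omega_{i+1}-\omega_i=\Phi_i(\delta_i)-\Phi_i(0)\le\langle\nabla\Phi_i(\delta_i),\delta_i\rangle=\lambda_i.\tag{3}
$$

Let $\Lambda_i$ be the maximum in step 1, so $\Lambda_0=0$. Take $z\in Q$ and $\delta=z-z_i$. The optimality of $z_i$ and Lemma 3 give
$$
\langle u_{i+1},z\rangle-\bar\Phi_{i+1}(z)\le\Lambda_i+c_0\lambda_i\langle a_i,z_i\rangle+c_0\big[\lambda_i\langle a_i,\delta\rangle-\Phi_i(\delta)+\omega_i\big].
$$
The bracket is concave in $\delta$ and maximal at $\delta_i$, where it is at most $\lambda_i$. Hence
$$
\langle u_I,v\rangle-\bar\Phi_I(v)\le\Lambda_I\le c_0\sum_{i<I}\lambda_i\big(\langle a_i,z_i\rangle+1\big).
$$
By the assumption on $v$, this yields $4^q\sum_{i<I}\lambda_i\le\bar\Phi_I(v)$. On the other hand, with $M=\sum_{i<I}\epsilon_i\delta_i$,
$$
\bar\Phi_I(v)\le\Phi_I(v)\le\tfrac12P(2v)+\tfrac12\mathbb E\,P(2M)\le\tfrac12\,4^q(1+\omega_I).
$$
Together with (3) we get $\omega_I\le\frac12(1+\omega_I)$, that is, $\omega_I\le1$. Jensen's inequality gives $P(\delta_i)\le\omega_I$. ∎

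Now we describe the gradient method. Its data are $F\in\mathcal F_p(1)$, a point $b_0$, an admissible $P$, numbers $\rho\ge1$ and $\gamma\in(0,1]$, and a depth $\ell\ge3$. Put
$$
\nu=\frac2{\ell-1},\qquad\theta=2^{-\ell-2}\gamma,\qquad\sigma=\frac{\theta}{\kappa\rho},\qquad C_1=(2p^2+2)A.
$$
Let $k$ be the least positive integer with
$$k^{\ell-1}\sigma>4C_1^{\ell+1}.\tag{4}$$
Put $U=\rho+k^\ell$ and $G=6(6U)^{p+1}$. Let $J$ be the least integer with
$$2^{1-J}p^4G\le\min\{\theta,k^{-\ell}\}.\tag{5}$$

> **Algorithm 2. Nested Gradient Method**
>
> Start one copy of Algorithm 1, shared by all calls, and return $\mathrm{Desc}_\ell(F,b_0)$.
>
> **Procedure $\mathrm{Desc}_0(\phi,b)$.**
>
> 1. Take the announced point $z$. Set $Z=b_0+\rho z$ and $\chi(t)=\phi(b+t(Z-b))$.
> 2. If $\chi'(0)\ge0$, set $x=b$. Else, if $\chi'(1)\le0$, set $x=Z$. Otherwise bisect $[0,1]$ exactly $J$ times, keeping $\chi'(t_-)<0\le\chi'(t_+)$, and set $x=b+t_-(Z-b)$.
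> 3. If $\nabla\phi(x)=0$, return $x$. Otherwise pass $a=-\nabla\phi(x)/\sigma$ to Algorithm 1, receive $\delta$, and return the better of $x$ and $x+\delta$.
>
> **Procedure $\mathrm{Desc}_j(\phi,b)$, $j\ge1$.**
>
> 1. Set $\psi=\mathcal A_b\phi$, $y_0=b$, and $y_i=\mathrm{Desc}_{j-1}(\psi,y_{i-1})$ for $i=1,\dots,k$. Evaluate $\psi$ at $y_0,\dots,y_k$.
> 2. Among all points at which $\phi$ was evaluated during this call, return one with the least value of $\phi$.

The segment search plays the same role as in accelerated methods with small-dimensional relaxation [19].

**Theorem 1.** *Algorithm 2 makes at most $C(p,\ell)\,(\rho/\gamma)^{1+\nu}$ gradient calls and returns $b_{\rm out}$ with $F(b_{\rm out})\le F(b_0)$. Suppose in addition that*
$$\Gamma_F(b_0,h)\le1+P(h)\quad\text{for all }h,\tag{6}$$
*and that $F(x_*)\le F(b_0)-\gamma$ for some $x_*\in b_0+\rho Q$. Then $F(b_{\rm out})\le F(b_0)-\theta$.*

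*Proof.* There are $k^\ell$ calls of level zero. Each makes $O(J)$ evaluations of a function that costs $J^\ell$ gradient calls, and the higher levels cost no more. By (4) and (5), $k^\ell=O((\rho/\gamma)^{1+\nu/2})$ and $J=O(\log(2\rho/\gamma))$. This proves the cost bound.

Consider a call with input $(\phi,b)$ and output $b'$. At level zero, $\phi(b')\le\phi(x)\le\phi(b)$. At a higher level, since a minimum does not exceed an average,
$$\phi(b')\le\psi(y_k)\le\dots\le\psi(y_0)=\phi(b).\tag{7}$$
So the input and output values of all calls lie in $[F(b_{\rm out}),F(b_0)]$. Under the additional hypotheses, assume for a contradiction that $F(b_{\rm out})>F(b_0)-\theta$.

*Step 1: a crude bound.* Let $W=b_0+UQ$. Let $\phi$ be $F$, or a function obtained from $F$ by operators $\mathcal A_b$ with centers in $W$. We claim that
$$\Gamma_\phi(x,h)\le G\quad\text{for }x\in W,\ h\in2UQ.\tag{8}$$
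By (6) and Lemma 1(a), $\Gamma_F(b_0,\cdot)\le G/3$ on $3UQ$. In particular, $\|h\|^{p+1}\le G/3$. Put $B(e)=F(b_0+e)-F(b_0)-\langle\nabla F(b_0),e\rangle$. Then $0\le B(e)\le2S_F(b_0,e)$. For $e\in UQ$ this gives
$$S_F(b_0+e,h)\le\tfrac12[B(e+h)+B(e-h)]\le2G/3.$$
The function $\phi$ is a convex combination of compositions of $F$ with homotheties of ratio at most one that map $W$ into itself. Hence (8) follows.

*Step 2: Lemma 4 applies.* Let $v=(x_*-b_0)/\rho\in Q$. We show by induction that after $i$ calls of level zero, all base and evaluation points lie in $b_0+(\rho+i)Q$, and the hypothesis of Lemma 4 holds in the first $i$ rounds.

Consider the next call $\mathrm{Desc}_0(\phi,b)$ and put $g=\nabla\phi(x)$. By (8) and Lemma 1(a), $\chi''\le p^4G$ on $[0,1]$. By (5), in all three cases of the segment search,
$$\langle g,Z-x\rangle\ge-\theta.$$

Suppose a function has value at most $F(b_0)$ at $b$ and at most $F(b_0)-\alpha$ at $x_*$, where $\alpha\ge0$. Since $t_i\ge1/2$, its image under $\mathcal A_b$ has value at most $F(b_0)-\alpha/2$ at $x_*$. Applying this $\ell$ times gives $\phi(x_*)\le F(b_0)-4\theta$. Also $\phi(x)>F(b_0)-\theta$. Therefore $\langle g,x-x_*\rangle\ge3\theta$, so $g\ne0$ and
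$$\langle a,v-z\rangle=\frac{\langle g,Z-x_*\rangle}{\sigma\rho}\ge\kappa.$$
Lemma 4 gives $\delta\in Q$. Every new point is either $x+\delta$ or a convex combination of $Z$ and points already constructed. This completes the induction.

*Step 3: summing the curvature.* Consider a call of level $j$ with decrease $d=\phi(b)-\phi(b')$. Let $M=\sum\epsilon_i\delta_i$, where the sum runs over the $k^j$ directions produced during the call. Define its *anchor* $\hat x$ to be $x$ if $j=0$ and $b$ if $j\ge1$. We claim that
$$
k^j\sigma\le C_1^{j+1}\big(kd+\mathbb E\,\Gamma_\phi(\hat x,M)+k^{j-\ell}\big).\tag{9}
$$

For $j=0$ we have $\langle g,\delta\rangle=-\sigma$, so $\phi(x-\delta)\ge\phi(x)+\sigma$. Hence $\phi(x+\delta)\le\phi(x)-\sigma+2S_\phi(x,\delta)$, which gives $\sigma\le d+2\Gamma_\phi(x,\delta)$.

For $j\ge1$, let $d_i$, $M_i$, $\hat x_i$ belong to the $k$ subcalls. By (7), $\sum_id_i\le d$ and $\psi(\hat x_i)\le\phi(b)$. The function $\psi$ was evaluated at $\hat x_i$. By the choice of $b'$, all values of $\phi$ used in that evaluation are at least $\phi(b)-d$, so Lemma 2 applies. Since $M_i\in UQ$, its last term is at most $k^{-\ell}$ by (5) and (8). With Lemma 1(b) we obtain
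$$
\sum_{i=1}^k\mathbb E\,\Gamma_\psi(\hat x_i,M_i)\le A\sum_{i=1}^k\mathbb E\,\Gamma_\phi(b,M_i)+Akd+k^{1-\ell}\le C_1\mathbb E\,\Gamma_\phi(b,M)+Akd+k^{j-\ell}.
$$
Summing (9) over the subcalls now gives
$$k^j\sigma\le C_1^j\big((1+A)kd+C_1\mathbb E\,\Gamma_\phi(b,M)+2k^{j-\ell}\big),$$
which implies (9) at level $j$.

At level $\ell$ we have $d<\theta\le1$. By (6) and Lemma 4, $\mathbb E\,\Gamma_F(b_0,M)\le2$. Thus $k^\ell\sigma\le C_1^{\ell+1}(k+3)\le4C_1^{\ell+1}k$, contradicting (4). ∎

## 4 Lazy Tensor Method

We first show that one tensor supplies the polynomial $P$ for many runs of Algorithm 2.

**Lemma 5.** *Let $F\in\mathcal F_p(L)$ have a minimizer $y_*$ with value $F_*$, and suppose that for some $\mu\ge1$*
$$F(y)-F_*\ge L\big(\|y-y_*\|/\mu\big)^{p+1}\quad\text{for all }y.\tag{10}$$
*Given $x_0$, a positive bound $\Delta\ge F(x_0)-F_*$ and $\gamma\in(0,1)$, one can find $y$ with $F(y)-F_*\le\gamma\Delta$ using one tensor call and at most $C(p,\ell)\,\gamma^{-5}\mu^{1+\nu}$ gradient calls. Only the even-order derivatives from the tensor call are used.*

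*Proof.* Rescale the variable and the function so that $L=\Delta=1$. This preserves (10). The set $X=\{y:F(y)\le F(x_0)\}$ then has diameter at most $2\mu$. Make the tensor call at $x_0$ and put
$$P_0(h)=V_F(x_0,h)+2\|h\|^2+2\|h\|^q.$$
Since $2\le p+1\le q$, inequality (1) gives $\Gamma_F(x_0,h)\le P_0(h)$.

By convexity of $F$ and Taylor's formula for its Hessian, $\nabla_h^2V_F(x_0,h)\succeq-\|h\|^{p-1}I$. The other two terms of $P_0$ have Hessian at least $(4+2q\|h\|^{q-2})I$. As $\|h\|^{p-1}\le1+\|h\|^{q-2}$, the polynomial $P_0$ is admissible.

Take $y\in X$ and $h=(y-x_0)/(2\mu)$. Then $\|h\|\le1$, and $|F(x_0+th)-F(x_0)|\le1$ for $t\in[0,1]$. The Taylor polynomial of degree $p$ of this difference is therefore bounded by $2$ on $[0,1]$. By (2), it is bounded on $[-1,1]$ by a constant depending only on $p$. So $P_0(h)\le C_2$ for some $C_2=C_2(p)\ge1$. Since $P_0$ is convex, even and zero at the origin,
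$$P_0\Big(\frac{y-y'}{4C_2\mu}\Big)\le1\quad\text{for all }y,y'\in X.\tag{11}$$

Put $s=\theta/2$, $P(h)=P_0(h/s)$ and $\rho=4C_2\mu/s$. Start with $y=x_0$ and repeat the following $\lceil1/s\rceil$ times: run Algorithm 2 from $b_0=(1-s)y+sx_0$, and replace $y$ by the output if the output is better.

In each run $b_0\in X$, so $y_*\in b_0+\rho Q$ by (11). By convexity,
$$F(b_0\pm h)\le(1-s)F(y)+sF(x_0\pm h/s).$$
Hence $S_F(b_0,h)\le1+sS_F(x_0,h/s)$, and (6) holds.

Suppose the final $y$ has $F(y)-F_*>\gamma$. Then the same is true of every output, and hence of every $b_0$. By Theorem 1, each run gives
$$F(b_{\rm out})\le F(b_0)-\theta\le F(y)+s-\theta=F(y)-s,$$
where $y$ is the point before the run. The total decrease is then at least one, a contradiction.

There are $O(1/\gamma)$ runs, each of cost $O((\mu/\gamma^2)^{1+\nu})$, and $\nu\le1$. ∎

As the outer method we use the following known result.

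**Monteiro–Svaiter acceleration** ([3, Theorem 1]; see also [8, Lemma 2.2]). *Let $f$ be convex and differentiable, and let $H>0$. Suppose that for every center $x$ a procedure returns a minimizer of $f$ or a point $y\ne x$ with*
$$\big\|\nabla f(y)+H\|y-x\|^{p-1}(y-x)\big\|\le\tfrac12H\|y-x\|^p.\tag{12}$$
*Then $I$ calls of this procedure, together with the gradients at its outputs, suffice to reach the error $C(p)\,HR^{p+1}I^{-(3p+1)/2}$.*

One tensor step gives (12) with $H$ of order $L_p$. We obtain it with $H=L_p/m^{p+1}$ for any $m\ge1$, still using a bounded number of tensors. Put
$$F(y)=f(y)+\frac H{p+1}\|y-x\|^{p+1}.$$
The left-hand side of (12) is $\|\nabla F(y)\|$. The function $\|\cdot\|^{p+1}$ belongs to $\mathcal F_p((p+1)!)$ by [21]. Its Bregman distance between $y$ and $y'$ is at least $2^{1-p}\|y-y'\|^{p+1}$ by [16, Lemma 4]. So $F\in\mathcal F_p(L)$ with $L=(1+p!)L_p$, and (10) holds with $\mu=C(p)\,m$, where $\mu\ge1$ and $L\mu^{-(p+1)}\le H$.

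We use the inexact *basic step* of [13, 18]. From a point $w$ it returns any $T$ at which the gradient of the model
$$\sum_{j=0}^p\frac{D^jF(w)[T-w]^j}{j!}+\frac{2pL}{(p+1)!}\|T-w\|^{p+1}$$
has norm at most $\|\nabla F(T)\|/(2p)$. A minimizer of the model qualifies, so one tensor call is enough.

Let $r=\|T-w\|$ and $\beta=2Lr^p/(p-1)!$. If $r=0$, then $\nabla F(T)=0$. Otherwise, by Taylor's formula, the number $e=\|\nabla F(T)+\beta(T-w)/r\|$ satisfies
$$e\le\frac{\beta+\|\nabla F(T)\|}{2p}\le\frac{2\beta+e}{2p}.$$
So $e\le2\beta/3$, and in both cases
$$\|\nabla F(T)\|\le\tfrac53\beta,\qquad F(w)-F(T)\ge\langle\nabla F(T),w-T\rangle\ge\tfrac13\beta r.\tag{13}$$

> **Algorithm 3. Lazy Tensor Method**
>
> **Input:** $f\in\mathcal F_p(L_p)$, $m\ge1$, depth $\ell$. Set $H=L_p/m^{p+1}$, $\gamma=(2\mu)^{-\nu}$ and $\zeta=c\mu^{-2}$, where $c=c(p)>0$ is small. Run Monteiro–Svaiter acceleration, and at each center $x$ do the following.
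>
> 1. Make a basic step for $F$ from $x$ to $T$, and set $r=\|T-x\|$. If $r=0$, stop, since $x$ minimizes $f$.
> 2. Set $w=T$ and $\Delta=8\mu^2Lr^{p+1}$. While $\Delta>L(\zeta r)^{p+1}$, update $w$ by Lemma 5 and replace $\Delta$ by $\gamma\Delta$.
> 3. Make a basic step for $F$ from $w$ to $y$, and return $y$.

**Lemma 6.** *The point $y$ differs from $x$ and satisfies (12). Steps 1–3, with one more gradient call at $y$, use at most $C_3$ tensor calls and $C_3m^{1+6\nu}$ gradient calls, where $C_3=C_3(p,\ell)$.*

*Proof.* Let $y_*$ minimize $F$. By (10), convexity and (13),
$$L\big(\|T-y_*\|/\mu\big)^{p+1}\le F(T)-F_*\le4Lr^p\|T-y_*\|.$$
So $\|T-y_*\|\le2\mu^2r$, and the initial $\Delta$ bounds $F(T)-F_*$. By Lemma 5, step 2 ends with $F(w)-F_*\le L(\zeta r)^{p+1}$.

Since $\langle\nabla F(T),T-y_*\rangle\ge0$, inequalities (13) give $\frac53\beta\|x-y_*\|\ge\frac13\beta r$. Thus $\|x-y_*\|\ge r/5$.

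Applying (13) to step 3, we get $F(y)\le F(w)$ and $\|y-w\|\le C(p)\zeta r$. Therefore
$$\|\nabla F(y)\|\le C'(p)L\zeta^pr^p\le C'(p)\,c^pHr^p.$$
By (10), $\|y-y_*\|\le\mu\zeta r\le cr$. For $c\le1/10$ this gives $\|y-x\|\ge r/10$. Hence (12) holds when $c$ is small enough.

The number of passes in step 2 is at most
$$1+\frac{\log(8\mu^2\zeta^{-p-1})}{\nu\log(2\mu)},$$
which is bounded in terms of $p$ and $\ell$. Each pass costs one tensor and $O(\gamma^{-5}\mu^{1+\nu})=O(m^{1+6\nu})$ gradients. ∎

This leads to the main result.

**Theorem 2.** *For every $p\ge2$ and $\eta>0$ there is $C=C(p,\eta)$ with the following property. Let $f\in\mathcal F_p(L_p)$ have a minimizer within distance $R$ of the starting point, and let $C\le K\le N$. With suitable $m$ and $\ell$, Algorithm 3 makes at most $K$ tensor calls and $N$ gradient calls and returns $\bar x$ with*
$$
f(\bar x)-\min f\le C\Big(\frac NK\Big)^{\eta}\,\frac{L_pR^{p+1}}{K^{(p-1)/2}N^{p+1}}.
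$$

*Proof.* Choose $\ell\ge3$ with $6\nu(p+1)\le\eta$. Take $m=(N/K)^{1/(1+6\nu)}$ and $I=\lfloor K/C_3\rfloor$ outer iterations. By Lemma 6 both budgets are respected. For $K\ge C_3$ we have $I\ge K/(2C_3)$, so the error is
$$O\big(L_pR^{p+1}m^{-(p+1)}K^{-(3p+1)/2}\big).$$
It remains to note that $m^{p+1}\ge(N/K)^{p+1-\eta}$. ∎

Suppose a tensor costs $M$ gradients. Taking $N=MK$ shows that accuracy $\varepsilon$ is reached at total cost
$$O\Big(M+M^{\frac{p-1}{3p+1}+\eta}\big(L_pR^{p+1}/\varepsilon\big)^{\frac2{3p+1}}\Big).$$
Optimal tensor methods have the factor $M$ in the second term. Our exponent is $1/7$ for $p=2$, as in [22]. It is $1/5$ for $p=3$ and stays below $1/3$ for all $p$.

For $p=3$, Lemma 5 needs only a Hessian. The third derivative enters Algorithm 3 only through the two basic steps. These are the steps that [13, 18] implement with one Hessian and a logarithmic number of gradients. That logarithm involves the norms of gradients and Hessians, which is why Theorem 2 is stated for the full oracle.

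## 5 Lower Bound

We split the standard chain function [2, 17] into blocks and use the usual resisting oracle. For $p=2$, a lower bound with these exponents is due to [22].

**Theorem 3.** *Let $p\ge2$, $1\le K\le N$ and $n\ge9N$. For every deterministic method that makes at most $K$ tensor calls and $N$ gradient calls, in any adaptive order, there is $f\in\mathcal F_p(L_p)$ with a minimizer at distance $R$ from the starting point such that the output satisfies*
$$f(\bar x)-\min f\ge c(p)\,\frac{L_pR^{p+1}}{K^{(p-1)/2}N^{p+1}}.$$

*Proof.* Assume the starting point is zero. Put $m=\lceil N/K\rceil$ and $B=2K+1$. For $\xi\in\mathbb R^{Bm}$ set $\xi_0=1$ and $d_i=\xi_{i-1}-\xi_i$. Split $d$ into $B$ consecutive blocks $d^{(1)},\dots,d^{(B)}$ of length $m$, and define
$$g(\xi)=\sum_{j=1}^B\|d^{(j)}\|^{p+1}.$$
The blocks are orthogonal and the linear part of $\xi\mapsto d$ has norm at most two. So $g\in\mathcal F_p(L_g)$ with $L_g=2^{p+1}(p+1)!$. For a matrix $O\in\mathbb R^{n\times Bm}$ with orthonormal columns, put
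$$f(x)=\frac{L_p}{L_g}\,\tau^{p+1}g(O^\top x/\tau),\qquad\tau=\frac R{\sqrt{Bm}}.$$
Then $f\in\mathcal F_p(L_p)$. Its minimum is zero and is attained at $\tau O\mathbf 1$, which has norm $R$.

Suppose that $\xi_j=0$ for all $j>i$. Then $d_j=0$ for $j>i+1$, so $\nabla g(\xi)$ involves only the first $i+1$ coordinates. All blocks after the one containing $d_{i+1}$ are zero, and their terms vanish at $\xi$ together with all derivatives up to order $p$. So the derivatives of $g$ up to order $p$ involve only the first $i+m$ coordinates.

We choose the columns of $O$ during the run. After a gradient query we fix the next column, and after a tensor query the next $m$ columns. Each new column is orthogonal to the previous columns and to all queries so far, including the current one. By the previous paragraph, each answer depends only on columns that are already fixed.

At most $N+Km<Bm$ columns are fixed in this way. We choose the remaining ones orthogonal also to all queries and to $\bar x$. There is room for this, since $Bm+N+K+1\le9N$.

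The point $\xi=O^\top\bar x/\tau$ has $\xi_{Bm}=0$. Hence $\sum_id_i=1$ and $\sum_j\|d^{(j)}\|\ge m^{-1/2}$. By Jensen's inequality, $g(\xi)\ge B^{-p}m^{-(p+1)/2}$. Therefore
$$f(\bar x)\ge\frac{L_pR^{p+1}}{L_g\,B^{(3p+1)/2}\,m^{p+1}}.$$
It remains to use $B\le3K$ and $m\le2N/K$. ∎

## 6 Conclusion

We determined the exponents of the trade-off between tensor calls and gradient calls in convex optimization for every order $p$. The optimal exponent $(3p+1)/2$ splits into two parts. The part $p+1$ comes from gradients, up to an arbitrarily small loss, once a constant number of tensors is available. Only the remaining $(p-1)/2$ requires new tensors throughout the run.

Theorems 2 and 3 differ by the factor $(N/K)^\eta$, and we have not determined its true size. The lower bound is proved for deterministic methods. The constants in Algorithm 2 are large and its auxiliary problems involve explicit convex polynomials, so the result concerns oracle complexity rather than practical speed. For $p\ge4$ it remains open what can be achieved when each intermediate order has its own budget.
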